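\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\msign}{\operatorname{msign}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}
\newcommand{\bO}{\mathbf O}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}

\title{On the Optimal Number of Matrix Products\\ for Orthogonalization in Muon and Beyond}
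\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon orthogonalizes its momentum using only matrix products and linear combinations. We determine how many products this task requires, up to lower-order terms. With $k$ products, the best quintic Newton--Schulz scheme handles condition numbers of about $1.62^k$, and we show that no iteration with a bounded cost per step reaches base $2$. We give an explicit scheme that handles $2^{k-\cO(\log^2k)}$, while no scheme exceeds $\cO(2^k)$. Precisely, the polar factor or sign of a matrix with condition number $\kappa$ can be computed to error $\varepsilon$ with
\[
\log_2\kappa+\cO\bigl((\log\log\kappa)^2+\log\log(1/\varepsilon)\bigr)
\]
products. Conversely, $\log_2\kappa-6$ products do not suffice for one fixed matrix of dimension $\cO(\log^5\kappa)$, even if every coefficient is \textbf{tuned to that matrix}. Degree counting cannot give this lower bound. As a consequence, the best nuclear-norm alignment that $k$ products can guarantee on matrices of width $n$ is $\min\{1,(2^k/n)^{1/2}\}$, up to a factor $2^{\cO(\log^2k)}$. With $(1+o(1))\log_2n$ products per step, variance-reduced Muon attains its anytime rates with no loss in dimension from inexact orthogonalization. The construction also gives the optimal leading term $\frac12\log_2\kappa$ for inverses and inverse roots of positive definite matrices.
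\end{abstract}

\noindent\textbf{Keywords:} Muon, matrix orthogonalization, Newton--Schulz iteration, matrix sign function, multiplicative complexity

\section{Introduction}

Muon~\cite{jordan} replaces a momentum matrix $\bM$ by an approximation $\bO$ of its polar factor. It computes $\bO$ by Newton--Schulz (NS) steps, because they need only matrix products. For $\|\bO\|_2\le1$, the approximation enters convergence proofs through the \emph{alignment} $\langle\bM,\bO\rangle/\|\bM\|_*$, which equals one for the exact polar factor.

Chang, Liu, Zhou and Yuan~\cite{chang} carry finitely many NS steps through a horizon-free analysis of variance-reduced Muon. For $K$ steps with the original coefficients, which cost $3K$ products, they prove an alignment of order $\min\{1,(3^K/n)^{1/2}\}$. Other work optimizes the coefficients~\cite{chenchow,cans}, and the Polar Express~\cite{polar} is optimal among compositions of odd polynomials of a given degree. All of these results fix the form of the iteration first. They leave open the underlying question: \emph{how well can one orthogonalize with $k$ matrix products, used in any way?} For the matrix sign function, this is among the open problems collected in~\cite{simons}.

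There are two obstacles. First, $k$ products reach degree $2^k$ but offer only about $k^2$ free coefficients~\cite{ps,jl}. Almost no polynomial of that degree is therefore computable, and it is unclear whether a good approximation to the sign function is. Second, practical schemes may adapt their scalars to the input. The degree bound is then much weaker, since a polynomial of low degree can interpolate a few outlying singular values.

\begin{table}[!htbp]
\centering\small
\caption{Orthogonalization by matrix products, at fixed accuracy and to leading order.}
\label{tab:compare}
\begin{tabular}{lccc}
\toprule
Method & Products per step & Growth per product$^a$ & Total products\\
\midrule
Cubic NS~\cite{higham} & 2 & $1.22$ & $3.42\log_2\kappa$\\
Muon coefficients$^b$~\cite{jordan,chang} & 3 & $1.51$ & $1.68\log_2\kappa$\\
Scaled cubic NS~\cite{chenchow} & 2 & $1.61$ & $1.45\log_2\kappa$\\
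Quintic Polar Express~\cite{polar} & 3 & $1.62$ & $1.44\log_2\kappa$\\
Any bounded step (Proposition~\ref{prop:bounded}) & $\le j$ & $\le2(3/4)^{1/j}$ & $\ge(1+0.4/j)\log_2\kappa$\\
\midrule
\textbf{Algorithm~\ref{alg:orth}} (Theorem~\ref{th:main}) & variable & $\mathbf 2$ & $\boldsymbol{\log_2\kappa}$\\
\textbf{Any tuned scheme} (Theorem~\ref{th:tuned}) & arbitrary & $\le\mathbf 2$ & $\ge\boldsymbol{\log_2\kappa}$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize $^a$Limiting factor by which a small singular value grows. $^b$This iteration reaches only a fixed accuracy.}
\end{table}

We overcome both obstacles. Our contributions are as follows.
\begin{itemize}
\item We compute the polar factor with $\log_2\kappa+\cO((\log\log\kappa)^2+\log\log(1/\varepsilon))$ products. This is optimal to leading order whenever $\log(1/\varepsilon)=\kappa^{o(1)}$. No iteration with a bounded cost per step has this property.
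\item We prove a matching lower bound for schemes whose coefficients depend arbitrarily on the input. It holds in dimension polylogarithmic in $\kappa$.
\item We determine the best alignment available from $k$ products, up to a factor $2^{\cO(\log^2k)}$. At a budget where our alignment tends to one, that of every fixed quintic scheme decays polynomially in $n$. We then derive anytime rates for Muon with the new orthogonalization.
\item We obtain the optimal leading term for matrix inversion and for the inverse roots used by Shampoo~\cite{shampoo}.
\end{itemize}
Table~\ref{tab:compare} compares the product counts.

\medskip\noindent$\bullet$ \textbf{Organization.} Section~\ref{sec:rw} discusses earlier work. Section~\ref{sec:alg} defines the model and the algorithm. Section~\ref{sec:analysis} states the results, Section~\ref{sec:num} evaluates the bounds at small budgets, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

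\medskip\noindent$\bullet$ \textbf{Notations.} Matrices are bold and have size $m\times n$ with $m\ge n$, unless stated otherwise. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. If $\bA=\mathbf U\Sigma\mathbf V^\top$ is a compact SVD, then $\msign(\bA)=\mathbf U\mathbf V^\top$, and $p(\bA)=\mathbf Up(\Sigma)\mathbf V^\top$ for an odd polynomial $p$. The odd part of a polynomial is $p_{\rm o}(x)=(p(x)-p(-x))/2$. The Chebyshev polynomial of degree $d$ is $T_d$. The letters $c,C$ denote positive absolute constants.

\section{Related Work}
\label{sec:rw}
\subsection{Polynomial Iterations for Matrix Functions}
Iterations that use only products go back to Schulz; see~\cite{higham}. Rescaling each step accelerates inversion~\cite{panschreiber}, the sign function~\cite{chenchow} and density matrix purification~\cite{rubensson}. Optimal compositions of low-degree polynomials were developed for homomorphic comparison~\cite{lee} and for Muon~\cite{polar,cans}. Cheon, Kim and Kim~\cite{cheon} show that the number of multiplications is $\Theta(\log\kappa+\log\log(1/\varepsilon))$. This determines the condition number reachable with $k$ products only as $2^{\Theta(k)}$. Efficient evaluation schemes~\cite{ps,sastre} allow steps of somewhat higher degree and improve the base a little. Rational iterations~\cite{zolo} use far fewer steps, but each step requires matrix factorizations.

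\subsection{Inexact Orthogonalization in Muon}
Shulgin et al.~\cite{shulgin} model the error additively, and Kim and Oh~\cite{kim} treat Taylor-type NS polynomials. Finite NS iterations are also analyzed in~\cite{chang,peng,litan}. Zhang and Lin~\cite{zhanglin} work under spectral-norm smoothness and show that $\cO(\log n)$ NS or Polar Express steps give constant alignment. These papers bound the performance of particular schemes. We are not aware of an earlier scheme that attains the degree bound to leading order, or of a matching lower bound for input-dependent coefficients.

\section{Revisiting Orthogonalization}
\label{sec:alg}
\subsection{The Product Model}
A \emph{$k$-product computation} on $\bA$ starts from $\bA$, $\bI_m$ and $\bI_n$. It performs at most $k$ matrix products and any number of transpositions and real linear combinations. A \emph{fixed} scheme chooses its coefficients in advance. A \emph{tuned} scheme may choose them as arbitrary, possibly random, functions of $\bA$. Tuning covers every scalar normalization and every use of traces or spectral estimates.

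The scalar counterpart is the set $\cP_k$ of polynomials $p=\sum_{i=-1}^kc_ig_i$, where
\begin{equation}
g_{-1}=1,\qquad g_0=x,\qquad
g_j=\Bigl(\sum_{i<j}a_{ji}g_i\Bigr)\Bigl(\sum_{i<j}b_{ji}g_i\Bigr)\quad(1\le j\le k).
\label{eq:circuit}
\end{equation}
Such a polynomial has degree at most $2^k$ and is described by at most $(k+2)^2$ coefficients. If $\bA$ is diagonal, then so is every intermediate matrix. Hence the output $\bO$ of any $k$-product computation on a diagonal $\bA$ satisfies
\begin{equation}
O_{ii}=p(A_{ii})\quad(1\le i\le n)\qquad\text{for some }p\in\cP_k.
\label{eq:diag}
\end{equation}

\subsection{Orthogonalization by Chebyshev Doubling}
The identity $T_{2d}=2T_d^2-1$ doubles the degree with one product, but it produces even polynomials. An NS step restores oddness by multiplying by the current iterate. That product does not double the degree, and it occurs in every step. Algorithm~\ref{alg:orth} performs it only $\cO(\log\log\kappa)$ times in its main loop.

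\begin{algorithm}[!htbp]
\caption{$\operatorname{Orth}(\bA,\kappa,\varepsilon)$}
\label{alg:orth}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bA$ with $\|\bA\|_2\le1$, range $\kappa\ge2$, accuracy $\varepsilon\in(0,1/4]$.
\STATE $\bY\leftarrow\bA$, \quad $\ell\leftarrow\log_2\kappa$
\WHILE{$\ell\ge8$}
\STATE $j\leftarrow\lfloor\ell/2\rfloor$, \quad $d\leftarrow2^j$, \quad $\tau\leftarrow\ln(8d)$
\STATE $\bC\leftarrow2\cosh^2(\tau/d)\,(\bI-\bY^\top\bY)-\bI$
\STATE repeat $j-1$ times: \ $\bC\leftarrow2\bC^2-\bI$
\STATE $\bY\leftarrow\bY(2\bI+\bC)/(2.75\sqrt\tau)$
\STATE $\ell\leftarrow\ell-j+\frac12\log_2j$
\ENDWHILE
\STATE repeat $16+\lceil\log_2\ln(1/\varepsilon)\rceil$ times: \ $\bY\leftarrow\frac12\bY(3\bI-\bY^\top\bY)$
\STATE \textbf{Output:} $\bY$
\end{algorithmic}
\end{algorithm}

\noindent$\blacktriangleright$ \textbf{One pass takes nearly the square root of the condition number.} Suppose the singular values lie in $[d^{-2},1]$, and ignore logarithmic factors. Lines 5 and 6 build a bump of height $d$ on $[0,1/d]$ that is bounded by one elsewhere. Line 7 therefore multiplies the singular values in $[d^{-2},d^{-1}]$ by about $d$, and leaves the others at their original scale. Both groups end in $[d^{-1},1]$. The pass does not approximate the sign function at all, but it gains a factor of almost $d$ for $\log_2d+1$ products.

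\subsection{Muon-MVR with the New Orthogonalization}
To minimize $f(\bX)=\E f(\bX;\xi)$, we use the estimators of~\cite{chang}, which build on STORM~\cite{storm} and MARS~\cite{mars}. Draw independent samples $\xi_t$, put $\bG_t=\nabla f(\bX_t;\xi_t)$ and $\bM_1=\bG_1$, and iterate
\begin{equation}
\begin{aligned}
\bM_t&=\beta_t\bM_{t-1}+(1-\beta_t)\bG_t+\gamma_t\beta_t(\bG_t-\bG_t^-)\qquad(t\ge2),\\
\bO_t&=\operatorname{Orth}\bigl(\bM_t/\|\bM_t\|_F,\,2n,\,1/4\bigr),\\
\bX_{t+1}&=(1-\eta_t\lambda_t)\bX_t-\eta_t\bO_t,
\end{aligned}
\label{eq:muon}
\end{equation}
with $\bO_t=0$ if $\bM_t=0$. The one-batch option MVR1 takes $\bG_t^-=\bG_{t-1}$. The two-batch option MVR2 takes $\bG_t^-=\nabla f(\bX_{t-1};\xi_t)$.

\section{Complexity and Convergence Analysis}
\label{sec:analysis}
\subsection{The Cost of the Matrix Sign}
Let $k^*(\kappa,\varepsilon)$ be the least $k$ for which some $p\in\cP_k$ satisfies $|p(x)-\operatorname{sign}x|\le\varepsilon$ whenever $1/\kappa\le|x|\le1$.

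\begin{theorem}
\label{th:main}
Let $\kappa\ge2$ and $0<\varepsilon\le1/4$. Algorithm~\ref{alg:orth} uses at most
\[
\bar k(\kappa,\varepsilon):=\log_2\kappa+3(\log_2\log_2\kappa)^2+2\log_2\ln(1/\varepsilon)+34
\]
products. It returns $p(\bA)$ for a fixed odd polynomial $p$ with
\begin{equation}
(1-\varepsilon)\min\{1,\kappa x\}\le p(x)\le1\qquad(0\le x\le1).
\label{eq:envelope}
\end{equation}
In particular, $\|p(\bA)-\msign(\bA)\|_2\le\varepsilon$ if the nonzero singular values of $\bA$ lie in $[1/\kappa,1]$. Moreover,
\[
\log_2\kappa+\log_2\ln(1/\varepsilon)-3\le k^*(\kappa,\varepsilon)\le\bar k(\kappa,\varepsilon).
\]
\end{theorem}
See Appendix~\ref{app:main} for the proof. The lower bound in Theorem~\ref{th:main} is the classical degree bound, and the new statement is that it is attained to leading order. The next theorem shows that knowledge of the spectrum does not help.

\begin{theorem}
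\label{th:tuned}
Let $\kappa\ge2^7$ and $n\ge C\log^5\kappa$. There is a matrix $\bA\in\R^{m\times n}$ with singular values in $[1/\kappa,1]$ such that every $\bO$ computed from $\bA$ with at most $\log_2\kappa-6$ products, with any coefficients, satisfies $\|\bO-\msign(\bA)\|_2>1/2$.
\end{theorem}
See Appendix~\ref{app:tuned} for the proof.

\begin{remark}
The matrix in Theorem~\ref{th:tuned} has $\cO(\log^5\kappa)$ distinct singular values. A polynomial of degree $\cO(\log^5\kappa)$ thus orthogonalizes it exactly, and degree counting yields only $\Omega(\log\log\kappa)$ products.
\end{remark}

\subsection{The Cost of Alignment}
Muon needs less than a uniform approximation, but it needs it for arbitrarily ill-conditioned inputs. Define
\[
\alpha_k(n):=\inf_{\bA\ne0}\ \sup\Bigl\{\frac{\langle\bA,\bO\rangle}{\|\bA\|_*}:\ \|\bO\|_2\le1,\ \bO\text{ is computed from $\bA$ with $k$ products}\Bigr\}.
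\]
The supremum allows tuning. Our bounds hold for every $m\ge n$.

\begin{theorem}
\label{th:align}
Let $k\ge1$ and $\Gamma_k:=2^{40\log_2^2(k+2)}$.
\begin{enumerate}
\item[(a)] A fixed scheme applied to $\bA/\|\bA\|_F$ shows that
\[
\alpha_k(n)\ge\frac38\min\Bigl\{1,\sqrt{\frac{2^k}{\Gamma_kn}}\Bigr\},\qquad
1-\alpha_k(n)\le\frac{2\Gamma_kn}{2^k}.
\]
\item[(b)] If $n\ge Ck^5$, then
\[
\alpha_k(n)\le C\sqrt{\frac{k^52^k}{n}},\qquad
1-\alpha_k(n)\ge c\min\Bigl\{1,\frac{n}{k^52^k}\Bigr\}.
\]
\end{enumerate}
Consequently, the number of products needed for any fixed alignment in $(0,1)$ lies between $\log_2n-\cO(\log\log n)$ and $\log_2n+\cO((\log\log n)^2)$.
\end{theorem}

Steps of unbounded length, as in Algorithm~\ref{alg:orth}, are necessary for these rates.

\begin{proposition}
\label{prop:bounded}
Consider a fixed $k$-product scheme for $m>n\ge2$ that is a composition of steps. Suppose each step acts on the output of the previous one and uses between $1$ and $j$ products. Then its degree $N$ is at most $(2(3/4)^{1/j})^k$. Error $1/4$ on $[1/\kappa,1]$ requires $k\ge(1+0.4/j)\log_2(\kappa/4)$. If the scheme is applied to $\bA/\|\bA\|_F$ and always returns a contraction, its worst-case alignment is at most $6\sqrt{N/n}$.
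\end{proposition}
Both results are proved in Appendix~\ref{app:align}.

\begin{remark}
Take $k=\log_2n+C(\log\log n)^2$ with $C$ large. Our alignment is then $1-o(1)$. A fixed composition of quintics has $N\le5^{k/3}$, so its alignment is $\cO(n^{-0.11})$ for any choice of coefficients.
\end{remark}

\subsection{Ergodic Convergence of Muon}
\begin{assumption}
\label{ass:smooth}
We have $f(\bX_1)-\inf f\le\Delta$ and $\|\nabla f(\bX)-\nabla f(\bY)\|_*\le L\|\bX-\bY\|_2$.
\end{assumption}

\begin{assumption}
\label{ass:noise}
The noise $\bN(\bX;\xi)=\nabla f(\bX;\xi)-\nabla f(\bX)$ has mean zero. For some inner-product norm $|\cdot|\ge\|\cdot\|_*$, it satisfies $\E|\bN(\bX;\xi)|^2\le\sigma^2$. For MVR2, it also satisfies $\E|\bN(\bX;\xi)-\bN(\bY;\xi)|^2\le L^2\|\bX-\bY\|_2^2$.
\end{assumption}

Examples of such norms are $\sqrt n\|\bN\|_F$ and $(\operatorname{tr}\Sigma\cdot\operatorname{tr}(\bN^\top\Sigma^{-1}\bN))^{1/2}$ with $\Sigma\succ0$.

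\begin{theorem}
\label{th:muon}
Suppose Assumptions~\ref{ass:smooth} and~\ref{ass:noise} hold, and run~\eqref{eq:muon} with $\eta_t=t^{-q}$ and $0\le\lambda_t\le t^{q-1}/(4\|\bX_1\|_2+16)$. Use one of the following deterministic schedules.
\begin{enumerate}
\item MVR1: $q=3/4$, $\beta_t=1-t^{-1/2}$ and $0\le\gamma_t\le t^{-1/2}$.
\item MVR2: $q=2/3$, $\beta_t=1-t^{-2/3}$ and $\gamma_t=1$.
\end{enumerate}
Each step uses at most $\bar k(2n,1/4)=(1+o(1))\log_2n$ products, and for every $T\ge1$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\bX_t)\|_*\le C\,\frac{\Delta+(L+\sigma)(1+\ln T)}{T^{1-q}}.
\]
\end{theorem}
Given Theorem~\ref{th:main}, the proof is a standard tracking argument; see Appendix~\ref{app:muon}.

\begin{remark}
Under constant weight decay, a smaller budget creates an error floor that variance reduction cannot remove. Take $\lambda_t=1$, $\eta_t\le1$ and $\bX_1=0$, so that the target is the minimum over the unit spectral ball. Let $f(\bX)=\langle\bA,\bX\rangle$ with no noise, where $\bA$ is the matrix that proves the first bound of Theorem~\ref{th:align}(b). Both options give $\bM_t=\bA$, and $-\bX_t$ is a convex combination of $0,\bO_1,\dots,\bO_{t-1}$. If each $\bO_s$ is a contraction computed from $\bM_s$ with $k$ products, then $f(\bX_t)\ge-C(k^52^k/n)^{1/2}\|\bA\|_*$ for all $t$. The minimum is $-\|\bA\|_*$.
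\end{remark}

\subsection{Inverses and Inverse Roots}
\begin{theorem}
\label{th:roots}
Fix an integer $\nu\ge1$, and let $\kappa\ge4$ and $0<\varepsilon\le1/(4\nu)$. There is a fixed scheme with
\[
\tfrac12\log_2\kappa+\cO_\nu\bigl((\log\log\kappa)^2+\log\log(1/\varepsilon)\bigr)
\]
products that maps every symmetric $\bS$ with spectrum in $[1/\kappa,1]$ to a matrix $\bZ$ with $\|\bS^{1/\nu}\bZ-\bI\|_2\le\varepsilon$. Every fixed scheme with this guarantee uses at least $\frac12\log_2\kappa-\cO_\nu(1)$ products.
\end{theorem}
See Appendix~\ref{app:roots} for the proof. Through $\bA^{-1}=(\bA^\top\bA)^{-1}\bA^\top$, a general matrix can be inverted to fixed accuracy with $(1+o(1))\log_2\kappa$ products. This is half the count of the scaled Newton iteration of~\cite{panschreiber}.

\section{Numerical Illustration}
\label{sec:num}
We ran no training experiments. Table~\ref{tab:num} evaluates closed-form growth factors for small singular values. A single pass with nine products already exceeds the ceiling for three quintic steps. A pass of degree $d$ has its guaranteed growth on singular values below $d^{-2}$, so the larger gains require ill-conditioned inputs. At the ranges now used in training, we expect only a small saving.

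\begin{table}[!htbp]
\centering\small
\caption{Growth of a sufficiently small singular value after $k$ products.}
\label{tab:num}
\begin{tabular}{lrrrr}
\toprule
& $k=6$ & $k=9$ & $k=12$ & $k=15$\\
\midrule
Muon coefficients, $3.4445^{k/3}$ & 12 & 41 & 141 & 485\\
Polar Express limit, $4.257^{k/3}$ & 18 & 77 & 328 & 1398\\
Bernstein ceiling for quintics, $5^{k/3}$ & 25 & 125 & 625 & 3125\\
One pass, guaranteed by Lemma~\ref{lem:pass} with $d=2^{k-1}$ & 19 & 131 & 929 & 6749\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:concl}
To leading order, orthogonalization costs one matrix product per bit of the condition number. Constant alignment in Muon costs one product per bit of the width. Chebyshev doubling attains both rates with fixed coefficients. Iterations with bounded steps cannot attain them, and tuning the coefficients to the input cannot improve them.

\appendix

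\section{Clarification of Theoretical Novelty}
\noindent$\blacktriangleright$ \textbf{Upper bound.} The doubling identity is classical. The bump in Lemma~\ref{lem:bump} is the Dolph--Chebyshev window~\cite{dolph}, which is also used as an eigenvalue filter~\cite{lintong}. Chang et al.~\cite{chang} control the NS map by iterating a monotone lower envelope, and we use the same device. Our contribution is the pass that nearly halves $\log\kappa$ while spending almost all of its products on doublings. This does not conflict with the optimality theorem of~\cite{polar}, which fixes the degree of each step.

\medskip\noindent$\blacktriangleright$ \textbf{Lower bound.} Small test sets for short computations originate with Heintz and Schnorr~\cite{hs}, who use them to test whether a polynomial vanishes. Derivative bounds for polynomials that are bounded off a thin set belong to potential theory~\cite{totik}. We combine the two ideas to obtain a test set that enforces Bernstein's inequality near the origin, and we prove the analytic estimate directly.

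\medskip\noindent$\blacktriangleright$ \textbf{Scope.} All results assume exact arithmetic and count each product once, regardless of shape or symmetry. The lower bounds do not cover factorizations, sketching, or entrywise operations.

\section{Lemmas for Theorem~\ref{th:main}}

\begin{lemma}
\label{lem:bump}
Let $d=2^j$ with $j\ge1$, and let $\tau>0$. Define
\[
B(t)=T_{d/2}\bigl(2\cosh^2(\tau/d)(1-t)-1\bigr),\qquad
a=\tanh\frac\tau d,\qquad H=\cosh\tau,\qquad \Lambda=\frac{d\tanh\tau}{2a}.
\]
Then $B\in\cP_{j-1}$, $B(a^2)=1$, and $|B|\le1$ on $[a^2,1]$. On $[0,a^2]$,
\[
\max\{1,H(1-\Lambda t)\}\le B(t)\le He^{-\Lambda t}.
\]
The functions $\ln B(t)$ and $\ln B(x^2)$ are concave on $[0,a^2]$ and $[0,a]$, respectively.
\end{lemma}

\begin{proof}
The doubling identity gives $B\in\cP_{j-1}$. Put $\theta=\tau/d$ and $v=\cosh\theta\sqrt{1-t}$, so that $B(t)=T_d(v)$. We have $v\in[0,1]$ for $t\in[a^2,1]$, $v=1$ at $t=a^2$, and $v\ge1$ for $t\le a^2$. This gives $|B|\le1$, $B=1$ and $B\ge1$ in the three cases.

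The $d/2$ positive zeros of $T_d$ give all the zeros $t_i$ of $B$, and these lie in $(a^2,1)$. Since $B(0)=\cosh(d\theta)=H$,
\[
B(t)=H\prod_i(1-t/t_i),\qquad
\sum_i\frac1{t_i}=-\frac{B'(0)}{B(0)}
=\frac{\cosh\theta}{2}\cdot\frac{d\sinh\tau}{\sinh\theta\cosh\tau}=\Lambda.
\]
The bounds follow from $1-\sum_iu_i\le\prod_i(1-u_i)\le e^{-\sum_iu_i}$ for $u_i\in[0,1]$. Concavity holds for the logarithm of each factor.
\end{proof}

\begin{lemma}
\label{lem:pass}
Let $d=2^j\ge16$, $\tau=\ln(8d)$, and $P_d(x)=x(2+B(x^2))/(2.75\sqrt\tau)$. Then
\[
d\sqrt{2/\tau}\,\min\{x,d^{-2}\}\le P_d(x)\le1\qquad(0\le x\le1).
\]
\end{lemma}

\begin{proof}
For $d\ge16$ we have
\[
\sqrt\tau\ge2.2,\qquad \tanh\tau\ge0.999,\qquad 4d\le H\le4.001d,\qquad a\le\tau/d\le0.31.
\]
The quantity $d\tanh(\tau/d)$ increases in each of $d$ and $\tau$, so $da\ge16\tanh(4.8/16)\ge4$. Hence
\[
0.999\,d^2/(2\tau)\le\Lambda\le d^2/8.
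\]
Write $F(x)=x(2+B(x^2))$.

\textbf{Upper bound.} On $[a,1]$ we have $F\le3\le2.75\sqrt\tau$. On $[0,a]$, we use $\max_xxe^{-\Lambda x^2}=(2e\Lambda)^{-1/2}$ to get
\[
F(x)\le2a+\frac{H}{\sqrt{2e\Lambda}}\le0.62+2.43\sqrt\tau\le2.75\sqrt\tau.
\]

\textbf{Lower bound.} For $x\le d^{-2}$ we have $\Lambda x^2\le1/2048$, so $xB(x^2)\ge3.99\,dx$. On $[d^{-2},a]$ the function $xB(x^2)$ is log-concave. Its minimum is therefore at an endpoint, and it is at least $\min\{3.99/d,a\}=3.99/d$. On $[a,1]$ we have $F(x)\ge x\ge4/d$. Thus $F(x)\ge3.99\,d\min\{x,d^{-2}\}$ on $[0,1]$. Since $3.99/2.75\ge\sqrt2$, the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

\begin{proof}
\textbf{Correctness.} Let $\ell_i$ be the value of $\ell$ after $i$ passes, and let $p_i$ be the odd polynomial applied so far. We claim that
\begin{equation}
2^{-\ell_i}\min\{1,\kappa x\}\le p_i(x)\le1\qquad(0\le x\le1).
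\label{eq:induct}
\end{equation}
This holds for $p_0(x)=x$. The next pass gives $p_{i+1}=P_d\circ p_i$, with $j\ge4$ and $d^{-2}\ge2^{-\ell_i}$. Since $\tau/2=(j+3)(\ln2)/2\le j$, we have $d\sqrt{2/\tau}\ge2^j/\sqrt j=2^{\ell_i-\ell_{i+1}}$. The lower envelope in Lemma~\ref{lem:pass} is nondecreasing, so~\eqref{eq:induct} holds for $i+1$.

The loop ends with $\ell<8$. The map $\phi(z)=(3z-z^3)/2$ is increasing and concave on $[0,1]$, fixes $0$ and $1$, and satisfies
\[
1-\phi(z)^2=(1-z^2)^2(1-z^2/4)\le(1-z^2)^2.
\]
Let $\Phi$ be its $r$-fold composition, where $r=16+\lceil\log_2\ln(1/\varepsilon)\rceil$. Then
\[
1-\Phi(2^{-8})\le1-\Phi(2^{-8})^2\le(1-2^{-16})^{2^r}\le\varepsilon.
\]
Concavity gives $\Phi(2^{-8}s)\ge(1-\varepsilon)s$ for $s\in[0,1]$. With~\eqref{eq:induct}, this proves~\eqref{eq:envelope}.

\textbf{Cost.} For $\ell_i\ge8$,
\[
0<\ell_{i+1}\le\tfrac12\ell_i+\tfrac12\log_2(2\ell_i)\le\tfrac34\ell_i.
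\]
There are therefore at most $3\log_2\ell_0$ passes. A pass uses
\[
j+1=\ell_i-\ell_{i+1}+1+\tfrac12\log_2j\le\ell_i-\ell_{i+1}+\log_2\ell_0
\]
products. The sum telescopes to at most $\ell_0+3(\log_2\ell_0)^2$. The cubic steps add $2r$, which gives $\bar k$. Running the algorithm on scalars shows that $k^*\le\bar k$.

\textbf{Degree bound.} The extremal property of Chebyshev polynomials states that a real polynomial $Q$ of degree at most $N$ satisfies
\begin{equation}
|Q(0)|\le\Bigl(\frac{1+\delta}{1-\delta}\Bigr)^N\max_{[\delta^2,1]}|Q|
\le e^{2.2\delta N}\max_{[\delta^2,1]}|Q|\qquad(0<\delta\le1/2).
\label{eq:cheb}
\end{equation}
If $p$ has degree at most $N$ and error at most $\varepsilon$, then so does $p_{\rm o}$. Apply~\eqref{eq:cheb} with $\delta=1/\kappa$ to the polynomial $Q(t)=1-p_{\rm o}(\sqrt t)^2$. It satisfies $Q(0)=1$ and $|Q|\le9\varepsilon/4$ on $[\delta^2,1]$. Since $\ln(4/(9\varepsilon))\ge0.4\ln(1/\varepsilon)$, we obtain
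\begin{equation}
N\ge\kappa\ln(1/\varepsilon)/5.5.
\label{eq:degree}
\end{equation}
Taking $N=2^k$ completes the proof.
\end{proof}

\section{Lemmas for Theorems~\ref{th:tuned} and~\ref{th:align}}

The first lemma is a Bernstein inequality that tolerates an exceptional set.

\begin{lemma}
\label{lem:bernstein}
Let $N\ge2$, and let $p$ be a real odd polynomial of degree at most $N$. Define $w(t)=\max\{t,1/N\}$ and $\mathcal B=\{t\in[0,\pi/2]:|p(\sin t)|>1\}$. If
\[
\int_{\mathcal B}\frac{dt}{w(t)}\le\frac1{14},
\]
then $|p(s)|\le12Ns$ for $0\le s\le1/(2N)$.
\end{lemma}

\begin{proof}
Assume $p\ne0$, and put $F(z)=p(\sin z)$. On the real line, $u=\max\{0,\ln|F|\}$ is even and $\pi$-periodic. Let $S=\max_{[0,\pi/2]}u/w$, which is finite, and let $K_y(t)=y/(\pi(t^2+y^2))$ be the Poisson kernel.

\textbf{Step 1.} Let $G$ be a complex trigonometric polynomial of degree at most $N$. Then $e^{iNz}G(z)$ is bounded and analytic in the upper half-plane, and $e^{-iNz}G(z)$ is so in the lower one. The Poisson--Jensen inequality gives
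\[
\ln|G(x\pm iy)|\le Ny+(K_y*\ln|G|)(x)\qquad(y>0).
\]
Let $0\le v<y$ and $h=(y+v)/2$. Apply this inequality downward by $h-v$ to $G=F(\cdot+ih)$, and then upward by $h$ to $G=F$. Since $K_{h-v}*K_h=K_y$, we obtain
\begin{equation}
\ln|F(x+iv)|\le Ny+(K_y*u)(x).
\label{eq:poisson}
\end{equation}
By continuity and conjugation, \eqref{eq:poisson} holds for all $|v|\le y$.

\textbf{Step 2.} Suppose $|x|\le y$ and $y\ge1/N$. Then $t^2+y^2\le3((t-x)^2+y^2)$ for all real $t$. For $t\in[0,\pi/2]$,
\[
\sum_{l\in\mathbb Z}\frac1{(t+l\pi)^2+y^2}
\le\frac1{w(t)^2}+2\sum_{l\ge1}\frac1{(l-\frac12)^2\pi^2}
=\frac1{w(t)^2}+1\le\frac{3.5}{w(t)^2}.
\]
Folding the real line onto $[0,\pi/2]$ gives
\begin{equation}
(K_y*u)(x)\le\frac{3y}{\pi}\cdot2\int_0^{\pi/2}\frac{3.5\,u(t)}{w(t)^2}\,dt
\stackrel{(\circ)}{\le}7yS\int_{\mathcal B}\frac{dt}{w(t)}\le\frac{yS}2,
\label{eq:fold}
\end{equation}
where $(\circ)$ uses $u\le Sw$ on $\mathcal B$ and $u=0$ on the rest of $[0,\pi/2]$.

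\textbf{Step 3.} Take $x\in[0,\pi/2]$, $v=0$ and $y=w(x)$ in~\eqref{eq:poisson} and~\eqref{eq:fold}. This gives $u(x)\le w(x)(N+S/2)$, and hence $S\le2N$. Now take $y=1/N$. We obtain $|F(z)|\le e^2$ on the disk $|z|\le1/N$. Since $F(0)=0$, the Schwarz lemma gives $|F(z)|\le e^2N|z|$ on this disk. Finally, put $z=\arcsin s\le\pi s/2$ and use $e^2\pi/2\le12$.
\end{proof}

The next lemma uses two published results.
\begin{itemize}
\item \emph{VC dimension}~\cite[Theorem 2.2]{gj}. If $\Psi(x,\mathbf c)$ is a real polynomial of degree at most $D$ and $\mathbf c$ ranges over $\R^J$, then the sets $\{x:\Psi(x,\mathbf c)>0\}$ have VC dimension at most $2J\log_2(8eD)$.
\item \emph{Nets}~\cite{hw,behw}. Take a semialgebraic family of VC dimension at most $V$, a probability measure, and $\rho\in(0,1/2]$. Then some set of $\cO((V/\rho)\log(V/\rho))$ points meets every member of measure greater than $\rho$.
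\end{itemize}

\begin{lemma}
\label{lem:test}
For every $k\ge1$ there is a set $\mathcal T_k\subset[2^{-k}/44,1]$, with $1\in\mathcal T_k$ and $|\mathcal T_k|\le Ck^5$, that has the following property. If $p\in\cP_k$ and $|p_{\rm o}|\le1$ on $\mathcal T_k$, then
\[
|p_{\rm o}(s)|\le12\cdot2^ks\qquad(0\le s\le2^{-k-1}).
\]
\end{lemma}

\begin{proof}
Let $N=2^k$. Regard $g_j$ in~\eqref{eq:circuit} as a polynomial in $x$ and all the coefficients. Its total degree is at most $D_j$, where $D_0=1$ and $D_j=2(D_{j-1}+1)$. Thus $p_{\rm o}(x)^2-1$ has total degree at most $2^{k+3}$, and there are at most $(k+2)^2$ coefficients. The sets $\{x:|p_{\rm o}(x)|>1\}$ with $p\in\cP_k$ therefore have VC dimension $\cO(k^3)$.

Let $\mu$ be the image, under $t\mapsto\sin t$, of the measure $dt/w(t)$ on $[1/(28N),\pi/2]$. It is supported in $[1/(44N),1]$, and its mass is at most $1+\ln(\pi N/2)\le k+2$. Normalize $\mu$ and apply the net theorem with $\rho=1/(28(k+2))$. We obtain $\cO(k^4\log(k+1))$ points of the support that meet every set in the family of $\mu$-measure greater than $1/28$. Let $\mathcal T_k$ consist of these points and $1$.

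If $|p_{\rm o}|\le1$ on $\mathcal T_k$, then $\mu\{|p_{\rm o}|>1\}\le1/28$. The omitted interval $[0,1/(28N)]$ adds at most $1/28$ to $\int_{\mathcal B}dt/w$. Lemma~\ref{lem:bernstein} now applies to $p_{\rm o}$.
\end{proof}

\section{Proof of Theorem~\ref{th:tuned}}
\label{app:tuned}

\begin{proof}
Let $k=\lfloor\log_2\kappa\rfloor-6\ge1$ and $\delta=1/\kappa\le2^{-k}/64$. Let $\bA$ be diagonal, with entries $\pm x$ for $x\in\mathcal T_k$, entries $\pm\delta$, and all remaining diagonal entries equal to one. Its singular values lie in $[\delta,1]$.

Suppose that some $k$-product output has error at most $1/2$, and let $p$ be as in~\eqref{eq:diag}. Then $|p_{\rm o}|\le3/2$ on $\mathcal T_k$, and $p_{\rm o}(\delta)\ge1/2$. Applying Lemma~\ref{lem:test} to $\frac23p\in\cP_k$ gives $p_{\rm o}(\delta)\le18\cdot2^k\delta\le18/64$. This is a contradiction.
\end{proof}

\section{Proofs of Theorem~\ref{th:align} and Proposition~\ref{prop:bounded}}
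\label{app:align}

\begin{proof}[Proof of Theorem~\ref{th:align}]
\textbf{Part (a).} Let $s_i$ be the singular values of $\bA/\|\bA\|_F$. Put $S=\sum_is_i\ge1$ and $Z=\sum_is_i\min\{1,\kappa s_i\}$. Since $s-s\min\{1,\kappa s\}\le1/(4\kappa)$, we have $Z/S\ge1-n/(4\kappa)$.

Also $Z\ge\sum_is_i^2=1$. Split $S$ at the value $1/\kappa$ and apply Cauchy--Schwarz to the small terms:
\[
S\le Z+\sqrt{nZ/\kappa}\le Z\bigl(1+\sqrt{n/\kappa}\bigr).
\]
By~\eqref{eq:envelope}, the matrix $\bO=\operatorname{Orth}(\bA/\|\bA\|_F,\kappa,\varepsilon)$ is a contraction with
\begin{equation}
\frac{\langle\bA,\bO\rangle}{\|\bA\|_*}\ge(1-\varepsilon)\max\Bigl\{1-\frac n{4\kappa},\ \frac1{1+\sqrt{n/\kappa}}\Bigr\}.
\label{eq:align}
\end{equation}
Set $\kappa=2^k/\Gamma_k$. If $\kappa\ge4$, take $\varepsilon=1/\kappa$. Then $\bar k(\kappa,\varepsilon)\le k$, and~\eqref{eq:align} gives both claims.

If $\kappa<4$, output $\bA/\|\bA\|_F$. Its alignment is at least $n^{-1/2}$, which gives the first claim. The second is trivial for $n\ge2$, and the alignment equals one for $n=1$.

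\textbf{Part (b).} Let $N=2^k$, $r=|\mathcal T_k|$ and $R=\sum_{x\in\mathcal T_k}x\in[1,r]$. We may assume $n\ge8r$, so that $h:=\lfloor n/2\rfloor-r\ge n/4$. For $s>0$, let $\bA$ be diagonal with entries $\pm x$ for $x\in\mathcal T_k$, with $h$ copies of each of $\pm s$, and with one zero if $n$ is odd.

Let $\bO$ be a contraction computed with $k$ products, and let $p$ be as in~\eqref{eq:diag}. Then $|p_{\rm o}|\le1$ on $\mathcal T_k\cup\{s\}$. It follows that $p_{\rm o}(s)\le12Ns$: this is Lemma~\ref{lem:test} for $s\le1/(2N)$, and it is trivial otherwise. Therefore
\[
\frac{\langle\bA,\bO\rangle}{\|\bA\|_*}
=\frac{\sum_{x\in\mathcal T_k}xp_{\rm o}(x)+hs\,p_{\rm o}(s)}{R+hs}
\le\frac{R+12Nhs^2}{R+hs}.
\]
For $s=(R/(12Nh))^{1/2}$, the right side is at most $2(12NR/h)^{1/2}$. For $s=1/(24N)$, it equals $1-\frac12(1+24NR/h)^{-1}$. The bounds $R\le Ck^5$ and $h\ge n/4$ give the two claims.
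\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
For $m>n$, rectangular intermediate matrices correspond to odd polynomials and square ones to even polynomials. Within one step, the $i$th product has degree at most $2^i$ in the input of that step. If this product is rectangular, then one factor is rectangular and the other is square. The $(i-1)$st product can appear in only one of them. The degree is then at most $2^{i-1}+2^{i-2}=\frac34 2^i$ for $i\ge2$, and at most $1$ for $i=1$.

A step with $i$ products thus has degree at most $\frac34 2^i$. There are at least $k/j$ steps, so $N\le2^k(3/4)^{k/j}$. By~\eqref{eq:degree}, error $1/4$ requires $N\ge\kappa/4$. Since $\log_2(4/3)>0.4$, the bound on $k$ follows.

For the last claim, note that every $s\in[0,1]$ is a singular value of some matrix of unit Frobenius norm. So the odd polynomial $p$ of the scheme is bounded by one on $[-1,1]$. Bernstein's inequality gives $|p(s)|\le N\arcsin s\le2Ns$. Take $n-1$ singular values equal to $s=(nN)^{-1/2}$, and choose the last one to make the Frobenius norm one. The alignment is at most $(1+2nNs^2)/((n-1)s)\le6\sqrt{N/n}$.
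\end{proof}

\section{Proof of Theorem~\ref{th:muon}}
\label{app:muon}

\begin{proof}
We follow the scheme of~\cite{chang} in the spectral norm. By~\eqref{eq:align}, $\|\bO_t\|_2\le1$ and $\langle\bM_t,\bO_t\rangle\ge\frac12\|\bM_t\|_*$. Since $0\le\eta_t\lambda_t\le1$, we have $\|\bX_t\|_2\le\|\bX_1\|_2+4t^{1-q}$. Hence $\lambda_t\|\bX_t\|_2\le1/4$ and $\|\bX_{t+1}-\bX_t\|_2\le\frac54\eta_t$. With $\mathbf E_t=\bM_t-\nabla f(\bX_t)$, smoothness gives
\begin{equation}
f(\bX_{t+1})\le f(\bX_t)-\tfrac14\eta_t\|\nabla f(\bX_t)\|_*+\tfrac32\eta_t\|\mathbf E_t\|_*+L\eta_t^2.
\label{eq:descent}
\end{equation}

We use the following fact for $a,b\in(0,1)$. If $x_1\le D$ and $x_t\le(1-t^{-a})x_{t-1}+Dt^{-a-b}$ for $t\ge2$, then $x_t\le Dt^{-b}/(1-b)$. It follows by induction from
\[
(1-t^{-a})\Bigl(\frac t{t-1}\Bigr)^b\le1-t^{-a}+\frac bt\le1-(1-b)t^{-a}.
\]
Write $\bN_t=\bN(\bX_t;\xi_t)$, so that $\mathbf E_1=\bN_1$.

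\textbf{Case 1: MVR1.} Here
\[
\mathbf E_t=\beta_t\mathbf E_{t-1}+\beta_t(1-\gamma_t)\bigl(\nabla f(\bX_{t-1})-\nabla f(\bX_t)\bigr)+(1-\beta_t+\gamma_t\beta_t)\bN_t-\gamma_t\beta_t\bN_{t-1}.
\]
Split $\mathbf E_t$ into the three sequences driven by the last three terms, assigning $\bN_1$ to the second. The nuclear norm of the first obeys the recursion with $(a,b,D)=(1/2,1/4,CL)$. The other two are weighted sums of martingale differences, and their second moments in $|\cdot|$ obey it with $(1/2,1/2,4\sigma^2)$. So $\E\|\mathbf E_t\|_*\le C(L+\sigma)t^{-1/4}$.

\textbf{Case 2: MVR2.} Here
\[
\mathbf E_t=\beta_t\mathbf E_{t-1}+(1-\beta_t)\bN_t+\beta_t\bigl(\bN_t-\bN(\bX_{t-1};\xi_t)\bigr).
\]
The last two terms have conditional mean zero. Thus $\E|\mathbf E_t|^2$ obeys the recursion with $(2/3,2/3,C(L^2+\sigma^2))$, and $\E\|\mathbf E_t\|_*\le C(L+\sigma)t^{-1/3}$.

In both cases $\eta_t\E\|\mathbf E_t\|_*\le C(L+\sigma)/t$. Take expectations in~\eqref{eq:descent}, sum over $t\le T$, and use $\eta_t\ge T^{-q}$.
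\end{proof}

\section{Proof of Theorem~\ref{th:roots}}
\label{app:roots}

\begin{proof}
Start from $\bZ=\bI$ and $\bR=\bS$. Given a polynomial $Q$ that is positive on $[0,1]$, update $\bZ\leftarrow\bZ Q(\bR)$ and then $\bR\leftarrow\bR Q(\bR)^\nu$. This preserves $\bR=\bS\bZ^\nu$ and $\bZ\succ0$. It costs $\nu+1$ products beyond the evaluation of $Q$.

\textbf{One pass.} Apply Lemma~\ref{lem:bump} with $d=2^j$ and $\cosh\tau=d^{2/\nu}$. For $d$ large in terms of $\nu$,
\[
2\le\tau\le3\ln d,\qquad a\ge1/d,\qquad d^2/(3\tau)\le\Lambda\le d^2/2.
\]
Put $\psi(t)=t(2+B(t))^\nu$. On $[a^2,1]$ we have $d^{-2}\le\psi\le3^\nu$. On $[0,a^2]$ we have $B\ge1$, so
\[
\psi(t)\le3^\nu tB(t)^\nu\le3^\nu d^2/(e\nu\Lambda)\le2\cdot3^\nu\tau.
\]
For $t\le d^{-4}$ we have $B\ge H/2$, so $tB(t)^\nu\ge2^{-\nu}d^2t$. On $[d^{-4},a^2]$, log-concavity gives $tB(t)^\nu\ge2^{-\nu}d^{-2}$. Hence $Q=(2+B)/(3(2\tau)^{1/\nu})$ satisfies
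\[
\frac{d^2}{2\cdot6^\nu\tau}\min\{t,d^{-4}\}\le tQ(t)^\nu\le1\qquad(0\le t\le1).
\]

\textbf{Counting.} Suppose the spectrum of $\bR$ lies in $[2^{-\ell},1]$, and take $j=\lfloor\ell/4\rfloor$. The pass replaces $\ell$ by $\ell'=\ell-2j+\log_2(2\cdot6^\nu\tau)$. It costs $j+\nu=\frac12(\ell-\ell')+\cO_\nu(\log\ell)$ products. While $\ell$ exceeds a constant depending on $\nu$, we have $\ell'\le3\ell/4$. So $\frac12\log_2\kappa+\cO_\nu((\log\log\kappa)^2)$ products bring $\ell$ down to $\cO_\nu(1)$.

We finish with Newton steps $Q(t)=1+(1-t)/\nu$. Bernoulli's inequality and the AM--GM inequality give $t(2-t)\le tQ(t)^\nu\le1$, so each step at least squares the error $1-t$. After $\cO_\nu(1)+\log_2\ln(1/\varepsilon)$ steps, the spectrum of $\bR$ lies in $[1-\varepsilon,1]$. The same then holds for $\bS^{1/\nu}\bZ=\bR^{1/\nu}$.

\textbf{Lower bound.} Let $z\in\cP_k$ be the polynomial of a fixed scheme with the stated guarantee. The polynomial $1-tz(t)^\nu$ equals one at $t=0$, and its modulus on $[1/\kappa,1]$ is at most $e^{1/4}-1<1/2$. By~\eqref{eq:cheb}, $\nu2^k+1\ge\sqrt\kappa\,(\ln2)/2.2$.
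\end{proof}

\section{Future Work}
Three questions remain open. We do not know whether the additive term $(\log\log\kappa)^2$ can be replaced by a constant. At extreme accuracies, the coefficient of $\log_2\ln(1/\varepsilon)$ also matters, and our bounds place it only between one and two. Finally, long doubling chains amplify rounding errors, so a finite-precision analysis is needed before Algorithm~\ref{alg:orth} is used in low-precision training.

\end{document}
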